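# Minimax Local Anomaly Detection in Markov Data with Factorized Nearest Neighbor Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Local composite scores detect an anomaly confined to an unknown window by pooling nearest neighbor distances to nominal training samples. Saligrama and Zhao showed that such scores are asymptotically optimal when the graph and the window are fixed. We give finite sample guarantees in which both may grow. Our score factorizes each window into small neighborhoods and has exactly the prescribed false alarm rate. For Markov random fields on any graph of bounded degree, it approaches the optimal power with a training size that is polynomial in the window size and independent of the size of the graph. For nonstationary Markov time series we determine the training size needed. With $n$ training series of length $T$, windows of length $s$ and $\beta$-Hölder densities on $d$-dimensional states, the minimax loss of power is governed by $s\,n^{-\beta/(\beta+d)}/\sqrt{\log(eT/s)}$. For windows whose length is a large constant times $\log T$, the loss can vanish if and only if $n\gg(\log T)^{(\beta+d)/(2\beta)}$.

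## 1 Introduction

In network and traffic monitoring, a data sample is a long record whose nominal behavior changes with the time of day. An anomaly occupies a small fraction of the record but may span many measurements, and few nominal records are available. We ask how many are needed to do as well as a detector that knows the nominal distribution.

Saligrama and Zhao [1] introduced a Markov model for such anomalies, together with local composite scores (LCS) that extend the ranking method of [2]. Their main result [1, Theorem 4] states that the empirical scores converge to their population versions, so that SUM-LCS is asymptotically optimal. Its proof is written for first order Markov time series. It keeps the length $T$ and the window size $s$ fixed and gives no rate.

We replace this limit by bounds that hold for all $n$, $s$ and $T$. For time series with a uniformly distributed anomaly location, put $\Delta=s\,n^{-\beta/(\beta+d)}$ and $\ell\asymp\log(eT/s)$. Our score loses power at most of order
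$$(\sqrt\Delta+\Delta)/\sqrt\ell+n^{-1/2}.$$
When $\ell$ is at most a small multiple of $s$, we show that no detector has vanishing worst case loss unless $\Delta/\sqrt\ell\to0$. Here $\Delta$ is the squared estimation error accumulated over one window. Optimal detection therefore remains possible while this error diverges.

Nearest neighbor scores for a single window are analyzed further in [3, 4]. Exact false alarm control by ranking is due to conformal prediction [5], and efficiency rates in fixed dimension appear in [6]. Plug-in Neyman-Pearson rules are studied in [7] and, for many independent features, in [8]. The rates in [6, 7, 8] use margin conditions, which we do not need. Estimating a Markov density through small marginals is an established idea [9, 10]. The usual plug-in argument, however, requires an accurate estimate of the whole likelihood ratio, and so misses the factor $\sqrt\ell$.

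Another related line of work studies the average likelihood ratio in Gaussian noise [11] and scans with an unknown IID nominal law [12]. In our problem the observations are dependent and each location has its own unknown law. The use of Berry-Esseen bounds to control truncated likelihood ratios comes from finite blocklength information theory [13]; see [14] for second order results on outlying IID sequences. To our knowledge, the training size required in the model of [1] has not been determined before.

Sec. 2 and Sec. 3 describe the model and the optimal rule. Sec. 4 constructs the scores and Sec. 5 states their guarantees. Sec. 5.1 shows that the original statistics do not enjoy these guarantees. All proofs are in the appendix.

## 2 Local Anomaly Model

A sample $x=(x_t)_{t\in V}$, with $x_t\in[0,1]^d$, is indexed by a graph with $T\ge2$ nodes. Each location $v$ has a window $\omega_v\subset V$ of at most $s$ nodes and a known prior probability $P_v$. We test
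$$H_0:x\sim f_0\qquad\text{against}\qquad H_1:x\sim\sum_vP_vf_v,\qquad f_v(x)=f_0(x_{\omega_v^c}).$$
Thus an anomaly replaces its window by independent uniform values. This is the volume criterion of [1], applied to the window alone so that their Mask assumption holds exactly. We write $p_A$ for the nominal density of $x_A$.

**Definition 1.** Fix $\beta>0$ and $B,H>1$. A density on a unit cube is *regular* if it takes values in $[1/B,B]$ and has $\beta$-Hölder norm at most $H$.

**(1) Regular field:** $f_0$ is a positive Markov random field, and $p_{\mathcal N(t)}$ is regular for every $t$, where $\mathcal N(t)$ consists of $t$ and its neighbors. We put $D=d\max_t|\mathcal N(t)|$.

**(2) Regular chain:** $V=\{1,\dots,T\}$, $f_0$ is a Markov chain, and every $p_{\{t-1,t\}}$ is regular. The windows are $\omega_v=[v,v+s-1]$ for $1\le v\le N=T-s+1$.

Stationarity is not assumed. We observe $n$ independent nominal samples and an independent test sample $\eta$. For chains, set
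$$r=n^{-\beta/(2\beta+2d)},\qquad \Delta=sr^2,\qquad \ell=1-\log\max_t\sum_{v:\,t\in\omega_v}P_v .$$
The uniform prior has $\ell=1+\log\max(1,N/s)\asymp\log(eT/s)$. For fields, set $\tilde r=(\log n/n)^{\beta/(2\beta+D)}$.

The scope of the framework is as follows.

**(a) Support:** Densities are bounded below on their support, as in [1, 2]. We also take the support to be a known cube.

**(b) Tuning:** The windows, $\beta$ and $B$ are known to the detector.

**(c) Constants:** The positive constants $c,C$ depend only on $\beta,d,B,H$, the false alarm level $\alpha\in(0,1)$ and, for fields, $D$. They never depend on $n,s,T$ or the prior.

## 3 Problem Formulation and Optimal Characterization

Let $L_v=f_v/f_0$ and $L=\sum_vP_vL_v$. When $f_0$ is known, the best test $\varphi_a^*$ of size $a$ thresholds $L$. Call its power $\Pi(a)$. The loss of a detector is
$$\mathrm{Loss}=\Pi(\alpha)-\Pr{}_{H_1}(\text{declare anomaly}).$$
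Detection and false alarm probabilities are averaged over the training samples.

The likelihood ratio of a large window can be expressed through small marginals. For chains, let $\bar\omega_v=[v-1,v+s]\cap V$ and $\partial_v=\bar\omega_v\setminus\omega_v$. Let $\mathcal A_v$ consist of the following sets $A$, with signs $\sigma_A$:

- the edges of $\bar\omega_v$, with $\sigma_A=1$;
- the single nodes of $\bar\omega_v$ other than its endpoints, and the set $\partial_v$ if nonempty, with $\sigma_A=-1$.

**Lemma 1.** *(i) For a regular field, list $\omega_v$ as $t_1,t_2,\dots$, and let $z^i$ be $x$ with its values at $t_1,\dots,t_i$ replaced by those of $y$. Then*
$$L_v(x)=\int\prod_i\frac{p_{\mathcal N(t_i)}(z^i)}{p_{\mathcal N(t_i)}(z^{i-1})}\,dy_{\omega_v}.\tag{1}$$
*(ii) For a regular chain,*
$$L_v(x)=\prod_{A\in\mathcal A_v}p_A(x_A)^{-\sigma_A}.\tag{2}$$
*Each of these $p_A$ takes values in $[B^{-3},B^3]$ and has Hölder norm at most $C$.*

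Identity (1) is a form of Brook's lemma [15].

### 3.1 Composite Scores with Exact Guarantees

Split the training data into three parts of size $m=\lfloor n/3\rfloor$. Let $G_n$ be a statistic built from the first two. Write $x\succ x'$ if $G_n(x)>G_n(x')$, with ties broken by independent uniform labels. With $U$ uniform on $[0,1]$, the conformal score [5] is
$$R_n(\eta)=\frac{U+\#\{i\text{ in part 3}:x^{(i)}\succ\eta\}}{m+1}.\tag{3}$$
Let $\varphi_a$ be the randomized threshold test of $G_n$ with size exactly $a$ under $f_0$. The symbols $\mathbb P_0,\mathbb E_0$ refer to $\eta\sim f_0$ with the training data held fixed.

**Lemma 2.** *For every $f_0$, the rule $R_n(\eta)\le\alpha$ has false alarm probability exactly $\alpha$, and*
$$\mathrm{Loss}\le Cn^{-1/2}+\sup_{\alpha/2\le a<1}\mathbb E\,\mathbb E_0[L(\varphi_a^*-\varphi_a)].$$

## 4 Factorized LCS based on Nearest Neighbors

We first estimate each $1/p_A$ from part 1. Let $[\,\cdot\,]_B$ denote clipping to $[B^{-3},B^3]$.

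**Definition 2.** For $z\in[0,1]^{d|A|}$, take the ball centered at $z$ that reaches the $j$-th closest of the points $x_A^{(i)}$ in part 1. Let $\mathrm{vol}_j(z)$ be its volume inside the cube. For $\beta\le1$, define $h_A$ by
$$\log h_A(z)=\frac1k\sum_{j=k+1}^{2k}\log\Big[\frac{m\,\mathrm{vol}_j(z)}{j}\Big]_B .$$
For $\beta>1$, let $h_A=1/[\hat p_A]_B$. Here $\hat p_A$ is the projection density estimator onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side $1/J$.

Averaging over neighbor ranks was proposed in [3]. Here it limits the influence of any one training point. We assume $2k<m$. This excludes only boundedly many $n$, for which our upper bounds hold for any statistic.

**Fields:** Take $k=\lceil\tilde r^{-2}\log n\rceil$ and $J=\lceil\tilde r^{-1/\beta}\rceil$. Define $\hat L_v$ by substituting $1/h_A$ for $p_A$ in (1).

**Chains:** Take $k=\lceil r^{-2}\rceil$ and $J=\lceil r^{-1/\beta}\rceil$. Define
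$$\lambda_A=\frac1m\sum_{i\text{ in part 2}}h_A(x_A^{(i)}),\qquad \hat L_v(x)=\prod_{A\in\mathcal A_v}\Big(\frac{h_A(x_A)}{\lambda_A}\Big)^{\sigma_A}.\tag{4}$$
The normalization in [1] uses a quantile of the distances. The mean in (4) cancels the first order bias of each factor, so the bias of $\log\hat L_v$ under $f_v$ is $O(sr^2)$ instead of $O(sr)$.

The factorized SUM and MAX statistics are
$$G_{n,SUM}=\hat L=\sum_vP_v\hat L_v,\qquad G_{n,MAX}=\max_vP_v\hat L_v .$$

**Algorithm:**

**(Step 1)** Compute $h_A$ from part 1 and, for chains, $\lambda_A$ from part 2.

**(Step 2)** Evaluate the chosen statistic at $\eta$ and on part 3.

**(Step 3)** Declare an anomaly if the score (3) is at most $\alpha$.

## 5 Theoretical Properties of Factorized Scores

By Lemma 2, all these detectors have false alarm probability $\alpha$. Our first bound on their power applies to any graph and needs no decay of correlations.

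**Theorem 3.** *For every regular field, every family of windows of at most $s$ nodes and every prior, the SUM score satisfies*
$$\mathrm{Loss}\le C\,s\,(\log n/n)^{\beta/(2\beta+D)}.$$

For a fixed graph, the proof also gives $\hat L_v/L_v\to1$ uniformly, in probability. Both scores then converge to their population versions whenever the population statistic has no atoms, which is the conclusion of [1, Theorem 4].

For time series we can say much more. The next theorem is our main result.

**Theorem 4.** *For every regular chain, every prior and all $n,s,T$, the SUM score satisfies*
$$\mathrm{Loss}\le C\Big(\frac{\sqrt\Delta+\Delta}{\sqrt\ell}+\frac1{\sqrt n}\Big),$$
*and the MAX score satisfies*
$$\mathrm{Loss}\le C\Big(\frac{\Delta+\log(es\ell)}{\sqrt\ell}+\frac1{\sqrt n}\Big).$$

For the converse, take the uniform prior. Consider all detectors whose false alarm probability is at most $\alpha$ for every regular chain. Let $\mathrm{Loss}^*$ be the infimum, over these detectors, of the worst case loss over regular chains.

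**Theorem 5.** *There are constants $c_0,C_0$ such that, whenever $\ell\le c_0s$:*

*(i) $\mathrm{Loss}^*\ge c\,e^{-\ell}\min(1,\sqrt\Delta)$;*

*(ii) $\mathrm{Loss}^*\ge c\min(1,\Delta/\sqrt\ell)$ if $\Delta\ge C_0$.*

Some restriction of the form $\ell=O(s)$ is necessary. Indeed $\mathrm{Var}_0L\le e^{Cs-\ell}$ by (7) below, so for $\ell\gg s$ even the optimal rule has power $\alpha+o(1)$.

**Corollary 6.** *Take the uniform prior and suppose $\ell\le c_0s$.*

*(i) If $\Delta\ge C_0$, then $\mathrm{Loss}^*\asymp\min(1,\Delta/\sqrt\ell)$. If $T/s$ stays bounded, then $\mathrm{Loss}^*\asymp\min(1,\sqrt\Delta)$.*

*(ii) Along any sequence with $n\to\infty$, we have $\mathrm{Loss}^*\to0$ if and only if*
$$n\gg\Big(\frac{s}{\sqrt{\log(eT/s)}}\Big)^{1+d/\beta}.\tag{5}$$

*The SUM score attains the rates in (i) and has vanishing loss under (5). The MAX score has vanishing loss under (5) if also $\log(es)=o(\sqrt\ell)$.*

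When $\Delta<C_0$ and $T/s\to\infty$, the loss vanishes, but we do not determine its exact order. We also do not claim that Theorem 3 is sharp.

### 5.1 Factorized LCS vs. Whole-Window Distances

Let $s$ be a sufficiently large constant times $\log T$. Then (5) reads $n\gg(\log T)^{(\beta+d)/(2\beta)}$. For scalar Lipschitz data this is $n\gg\log T$. By comparison, Bonferroni fusion of local ranks cannot reject unless $n$ is at least of the order of the number of windows tested [1, Sec. 5.1].

The statistics of [1] use the Euclidean nearest neighbor distance of a whole window. They can fail even for windows of logarithmic length. Below, the neighbors of a training sample are taken among the other training samples.

**Proposition 7.** *There are regular chains with $d=1$ and $T=s=\lceil C\log n\rceil$ for which $\Pi(\alpha)\to1$, while the SUM-LCS and MAX-LCS of [1] have power tending to $0$ for every choice of $k$.*

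In this example $\Delta\to0$, so the factorized SUM score has power tending to $1$.

## 6 Appendix

We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and use the following standard facts.

**(F1)** Let $X_i$ be centered and 1-dependent, and let their sum have variance $\sigma^2$. The Kolmogorov distance between $\sum X_i/\sigma$ and the standard normal law $\Phi$ is at most $C\sigma^{-3}\sum\mathbb E|X_i|^3$ [16].

**(F2)** If $|X|\le C$, then $\log\mathbb Ee^X-\mathbb EX\asymp\mathrm{Var}X$, by Taylor's theorem.

The forward and backward transition densities of a regular chain lie in $[B^{-2},B^2]$. Hence two copies can be coupled to merge with probability at least $B^{-2}$ at each step. We record three consequences.

**(F3)** Functions $X,X'$ of two intervals at distance $u$ satisfy $|\mathrm{Cov}(X,X')|\le2(1-B^{-2})^{u/2}(\mathbb EX^2\,\mathbb EX'^2)^{1/2}$. This is the covariance inequality for $\phi$-mixing [17].

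**(F4)** Given the values on an interval, the conditional density of the remaining values is at most $B^8$ times their marginal density. Indeed, the conditioning enters through at most two transition densities.

**(F5)** Let $X$ be a function of $m$ independent copies of the chain on $s$ consecutive nodes. If changing one value in one copy changes $X$ by at most $C/m$, then $\mathbb Ee^{u(X-\mathbb EX)}\le e^{Cu^2s/m}$. To see this, reveal the $ms$ values in order. The coupling bounds each martingale increment by $CB^2/m$, and the Azuma-Hoeffding bound applies (cf. [18]).

## 7 Proof of Lemma 1

We have $L_v(x)=\int f_0(y_{\omega_v},x_{\omega_v^c})/f_0(x)\,dy_{\omega_v}$. The integrand is the product of the ratios $f_0(z^i)/f_0(z^{i-1})$. By the Markov property these equal the ratios in (1).

For a chain, $L_v=1/f_0(x_{\omega_v}\mid x_{\partial_v})=p_{\partial_v}/p_{\bar\omega_v}$. Expanding $p_{\bar\omega_v}$ gives (2). The regularity claim is immediate except when $\partial_v=\{v-1,v+s\}$. In that case
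$$p_{\partial_v}(x,y)=\iint p_{\{v-1,v\}}(x,a)\,\frac{p_{\{v+s-1,v+s\}}(b,y)}{p_{\{v+s-1\}}(b)}\,K(a,db)\,da,$$
where $K$ is the transition kernel from $v$ to $v+s-1$. This is an average of functions of $(x,y)$ with the stated bounds. ∎

## 8 Proof of Lemma 2

Under $H_0$, exchangeability makes the count in (3) uniform on $\{0,\dots,m\}$. Hence $R_n$ is uniform on $[0,1]$.

Condition on parts 1 and 2. Let $q(x)$ be the probability that a fresh nominal sample is $\succ x$. The values of $q$ on part 3 are IID uniform. Denote their order statistics by $q_{(j)}$, with $q_{(0)}=0$ and $q_{(m+1)}=1$.

Almost surely, the rule rejects exactly when $q(\eta)<\hat a$, where $\hat a=q_{(j_0)}$ and $j_0=\lfloor\alpha(m+1)-U\rfloor+1$. So the rule is $\varphi_{\hat a}$, with $\hat a$ independent of parts 1 and 2. The moments of the Beta distribution give $\mathbb E(\hat a-\alpha)^2\le C/m$. In particular $\Pr(\hat a<\alpha/2)\le C/m$.

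Finally, $\Pi$ is concave and nondecreasing with values in $[0,1]$, so $|\Pi(\alpha)-\Pi(\hat a)|\le|\alpha-\hat a|/\alpha$. Combining these bounds proves the lemma. ∎

## 9 Proof of Theorem 3

Put $\delta_A=\log(p_Ah_A)$. Clipping ensures $|\delta_A|\le C$. The following lemma serves both fields and chains.

**Lemma 8.** *(i) For fields, $\Pr(\|\delta_A\|_\infty>C(1+u)\tilde r)\le e^{-u}$ for all $u>0$.*

*(ii) For chains, $\mathbb E\|\delta_A\|^2\le Cr^2$. Replacing one point of part 1 changes $\delta_A$ by at most $C/m$ in $L^1$.*

*Proof.* Write $D_A=d|A|$, and first let $\beta\le1$. Let $M_j$ be the $p_A$-mass of the ball in Definition 2. Its radius is at most $CM_j^{1/D_A}$, so
$$\Big|p_A(z)\frac{m\,\mathrm{vol}_j}{j}-1\Big|\le\Big|\frac{mM_j}{j}-1\Big|+C\frac{mM_j}{j}M_j^{\beta/D_A}.\tag{6}$$
Moreover, $|\delta_A(z)|$ is at most $C$ times the average of the left side over $k<j\le2k$.

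For (i), we use the relative Vapnik-Chervonenkis inequality [19, Theorem 5.1]. With probability at least $1-e^{-u}$, the true and empirical masses of every open or closed ball satisfy
$$|M-\hat M|\le C\big((\hat Ma)^{1/2}+a\big),\qquad a=(\log m+u)/m.$$
If $(1+u)\tilde r\le1$, this bounds (6) by $C(1+u)\tilde r$. Otherwise use $|\delta_A|\le C$.

For (ii), $M_j$ has the $\mathrm{Beta}(j,m+1-j)$ law. Thus the second moment of (6) is at most $C(1/k+(k/m)^{2\beta/D_A})\le Cr^2$.

Now replace one point, and let $\mathrm{vol}'_j$ denote the new volumes. Then $\mathrm{vol}_{j-1}\le\mathrm{vol}_j'\le\mathrm{vol}_{j+1}$. Let $\Lambda(y)$ be the logarithm of $y$ after clipping $y$ to $[k/(mB^3),2kB^3/m]$. The $j$-th term in Definition 2 is a 1-Lipschitz function of $\Lambda(\mathrm{vol}_j)$. Hence $\delta_A(z)$ changes by at most
$$\frac1k\sum_{j=k+1}^{2k}\big(\Lambda(\mathrm{vol}_{j+1})-\Lambda(\mathrm{vol}_{j-1})\big)\le\frac Ck .$$
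It changes only if $z$ is within $C(k/m)^{1/D_A}$ of the old or the new point. Such $z$ have total volume at most $Ck/m$, which proves (ii).

For $\beta>1$, the projection estimator has bias $O(J^{-\beta})$. Its kernel is bounded by $CJ^{D_A}$ and vanishes unless both arguments lie in the same cell. This gives variance $O(J^{D_A}/m)$ and $L^1$ sensitivity $O(1/m)$, and hence (ii). Bernstein's inequality and a union bound over the $O(J^{D_A})$ coefficients give (i). ∎

By (1), $|\log(\hat L_v/L_v)|\le2\sum_{t\in\omega_v}\|\delta_{\mathcal N(t)}\|_\infty$. Suppose $s\tilde r\le c$, since otherwise the theorem is trivial. Using $\mathbb E_0L_v=1$, Jensen's inequality and Lemma 8(i),
$$\mathbb E\,\mathbb E_0|\hat L-L|\le\max_t\mathbb E\exp\big(2s\|\delta_{\mathcal N(t)}\|_\infty\big)-1\le Cs\tilde r .$$

The test $\varphi_a$ maximizes $\mathbb E_0[\hat L\varphi]$ among tests of size $a$. Therefore $\mathbb E_0[L(\varphi_a^*-\varphi_a)]\le\mathbb E_0|\hat L-L|$, and Lemma 2 completes the proof. ∎

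## 10 Proof of Theorem 4

Put $\kappa=\ell^{-1/2}$. We show that the log likelihood ratio near the anomaly falls in any relevant unit interval with probability $O(\kappa)$. Estimation errors then affect the decision on effectively only $O(1+\Delta)$ such intervals.

### 10.1 The error in one window

Let $\Psi(u)=e^{4u}+e^{-4u}-2$. By convexity, $\Psi(u+u')\le\frac12\Psi(2u)+\frac12\Psi(2u')$. For $\mathcal S\subset\mathcal A_v$, put
$$\xi_{\mathcal S}=\sum_{A\in\mathcal S}\sigma_A\big(\delta_A(\eta_A)-\log\lambda_A\big),$$
so that $\xi_{\mathcal A_v}=\log(\hat L_v/L_v)$.

**Lemma 9.** *If $\eta\sim f_v$, then $\mathbb E\Psi(2\xi_{\mathcal S})\le C\Delta e^{C\Delta}$ for every $\mathcal S\subset\mathcal A_v$.*

*Proof.* Given part 1, $\lambda_A$ has mean $\mu_A=\int e^{\delta_A}$ and variance at most $C/m\le Cr^2$. It is bounded above and away from zero, and $|\log\mu_A|\le C\|\delta_A\|$.

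Write $\xi_{\mathcal S}=\xi^{\rm in}+\xi^{\rm bd}$, where $\xi^{\rm in}$ collects the sets $A\subset\omega_v$. There are at most three other sets, and for each of them $\eta_A$ has a bounded density. So $\xi^{\rm bd}$ is bounded and has second moment at most $Cr^2$. This gives $\mathbb E\Psi(4\xi^{\rm bd})\le Cr^2$.

Summing from now on over $A\in\mathcal S$ with $A\subset\omega_v$, write
$$\xi^{\rm in}=\sum\sigma_A\big(\delta_A(\eta_A)-\log\mu_A\big)-\sum\sigma_A\log(\lambda_A/\mu_A)=X-X'.$$
Condition on part 1. Then $X$ and $X'$ are independent.

Each $\eta_A$ is uniform. By (F2), each summand of $X$ has mean and variance $O(\|\delta_A\|^2)$. The summands are independent within each of three classes: nodes, even edges and odd edges. Hölder's inequality and (F2) give $\mathbb Ee^{\pm16X}\le\exp(C\sum\|\delta_A\|^2)$.

The variable $X'$ has mean $O(s/m)$ and satisfies the hypothesis of (F5) as a function of part 2. Thus $\mathbb Ee^{\pm16X'}\le e^{Cs/m}$.

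Now average over part 1. By Lemma 8(ii), $\sum\|\delta_A\|^2$ has mean at most $C\Delta$ and also satisfies the hypothesis of (F5). Since $s/m\le C\Delta$, we get $\mathbb Ee^{\pm16\xi^{\rm in}}\le e^{C\Delta}$. Hence $\mathbb E\Psi(4\xi^{\rm in})\le2(e^{C\Delta}-1)$, and convexity finishes the proof. ∎

### 10.2 Anti-concentration for overlapping windows

Let $g_t(x,y)=-\log f_0(x_t=y\mid x_{t-1}=x)$, and let $w_t$ be its variance under the uniform law. For an interval $I=[i,j]$, define its weight $w(I)$ and the sum $Z(I)$ by
$$w(I)=\sum_{t=i+1}^jw_t,\qquad Z(I)=\sum_{t=i+1}^jg_t(\eta_{t-1},\eta_t).$$

**Lemma 10.** *If $\eta_I$ is uniform, then $\mathbb EZ(I)\le Cw(I)$ and $\mathrm{Var}Z(I)\asymp w(I)$. Conditionally on $\eta_i,\eta_j$, the sum $Z(I)$ falls in any unit interval with probability at most $Cw(I)^{-1/2}$.*

*Proof.* Since $\mathbb Ee^{-g_t}=1$, (F2) gives $\mathbb Eg_t\le Cw_t$. By 1-dependence, $\mathrm{Var}Z(I)\le3w(I)$.

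For the reverse inequality, take the orthogonal (Hoeffding) decomposition $g_t=\mathbb Eg_t+a_t(x)+b_t(y)+c_t(x,y)$. Then
$$\mathrm{Var}Z(I)=\|a_{i+1}\|^2+\sum_{t=i+1}^{j-1}\|b_t+a_{t+1}\|^2+\|b_j\|^2+\sum_{t=i+1}^j\|c_t\|^2 .$$
Transition densities integrate to one, so
$$\mathbb Eg_t+a_t(x)=\log\int e^{-b_t(y)-c_t(x,y)}dy.$$
The right side differs from the constant $\log\int e^{-b_t}$ by at most $C\int|c_t(x,y)|\,dy$. As $a_t$ is centered, $\|a_t\|\le C\|c_t\|$. Consequently $\|b_t\|\le\|b_t+a_{t+1}\|+C\|c_{t+1}\|$ for $t<j$. Summing $w_t=\|a_t\|^2+\|b_t\|^2+\|c_t\|^2$ gives $w(I)\le C\,\mathrm{Var}Z(I)$.

The third absolute central moment of $g_t$ is at most $Cw_t$. By (F1), any interval of length $O(1)$ has probability at most $Cw(I)^{-1/2}$. Fixing $\eta_i$ and $\eta_j$ changes $Z(I)$ by at most $C$, so the conditional bound follows. ∎

Divide the locations into blocks $\{js+1,\dots,(j+1)s\}\cap[1,N]$, for $j\ge0$. Every window of block $j$ contains the node $t_*=(j+1)s$. Fix a small constant $c_1$ and split the block into three groups:

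1. the $v$ with $w([v,t_*])\ge c_1\ell$;
2. the remaining $v$ with $w([t_*,v+s-1])\ge c_1\ell$;
3. the rest.

Call the first two groups *heavy* and the third *light*. The intervals defining a heavy group are nested, so all its windows contain a common interval of weight at least $c_1\ell$. If $\ell$ is below a large constant $\ell_0$, we instead treat each block as one light group. Groups of prior probability zero are discarded.

For a group $\Gamma$ in block $j$, put
$$Y_\Gamma=\sum_{v\in\Gamma}P_vL_v,\qquad\hat Y_\Gamma=\sum_{v\in\Gamma}P_v\hat L_v.$$
Both depend on $\eta$ only through the nodes $S_\Gamma=[js,(j+2)s]\cap V$. For any functions $X_\Gamma$ of $\eta_{S_\Gamma}$, (F3) gives
$$\mathrm{Var}_0\sum_\Gamma X_\Gamma\le C\sum_\Gamma\mathbb E_0X_\Gamma^2.\tag{7}$$

For the rest of this section, draw $v$ from the prior and $\eta$ from $f_v$, independently of the training data. Let $\Gamma(v)$ be the group of $v$, and put $Y=Y_{\Gamma(v)}$ and $R=\hat Y_{\Gamma(v)}/Y$. For any functions $X_\Gamma$ of $\eta$ and the training data,
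$$\sum_\Gamma\mathbb E\,\mathbb E_0[Y_\Gamma X_\Gamma]=\mathbb EX_{\Gamma(v)}.\tag{8}$$
For $j\in\mathbb Z$, define the following events, which do not involve the training data:
$$I_j=\{\Gamma(v)\text{ heavy},\ \kappa e^j<Y\le\kappa e^{j+1}\},\qquad I_*=\{\Gamma(v)\text{ light},\ Y>\kappa^2\}.$$
Let $F(y)=\Psi(\log y)=(y^2-y^{-2})^2$. This function is convex, and $F(y)\ge(y-1)^2$.

**Lemma 11.** *For all $j\in\mathbb Z$,*
$$\Pr(I_j)\le C\kappa,\qquad\Pr(I_*)\le C\kappa^2,$$
$$\mathbb EF(R)\le C\Delta e^{C\Delta},\qquad\mathbb E[F(R);I_j]\le C\kappa\Delta e^{C\Delta}.$$

*Proof.* By Bayes' rule, $R$ is the conditional mean of $\hat L_v/L_v$ given $\Gamma(v)$, $\eta$ and the training data. By Jensen's inequality, we may replace $F(R)$ by $\Psi(\xi_{\mathcal A_v})$ in the last two claims. Lemma 9 then gives the third claim. The others are trivial for $\ell<\ell_0$. So let $\ell\ge\ell_0$, and condition on $v$.

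Suppose $\Gamma(v)$ is light. Then $w(\omega_v)<2c_1\ell$ and $\log L_v=Z(\omega_v)+O(1)$. For small $c_1$, Lemma 10 and Chebyshev's inequality give $\Pr(Z(\omega_v)>\ell/8)\le C/\ell$. Also
$$\mathbb E[Y/L_v\mid v]=\sum_{u\in\Gamma(v)}P_u\le e^{1-\ell},$$
so $Y/L_v\le e^{1-7\ell/8}$ except with probability $e^{-\ell/8}$. Outside these two exceptional events, $Y\le Ce^{-3\ell/4}\le\kappa^2$. This proves the second claim.

Suppose $\Gamma(v)$ is heavy. Since $w_t\le C$, its common interval splits into intervals $K_1,K_2$ that share one endpoint and each have weight at least $c\ell$. Condition on the training data and on $\eta$ outside the interior of $K_i$. Every window of the group contains $K_i$, so $\log Y$ equals $Z(K_i)$ plus a constant. By Lemma 10, $I_j$ has conditional probability at most $C\kappa$. This proves the first claim.

No set in $\mathcal A_v$ meets the interiors of both $K_1$ and $K_2$. We can therefore write $\xi_{\mathcal A_v}=\xi_{\mathcal S_1}+\xi_{\mathcal S_2}$, where $\xi_{\mathcal S_i}$ does not involve $\eta$ in the interior of $K_i$. The same conditioning gives
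$$\mathbb E[\Psi(2\xi_{\mathcal S_i});I_j]\le C\kappa\,\mathbb E\Psi(2\xi_{\mathcal S_i}).$$
Convexity and Lemma 9 prove the fourth claim. ∎

### 10.3 Large local statistics cause rejection

Let $\rho(y)=\min(y^2,\sqrt y)$.

**Lemma 12.** *Let $X_\Gamma\ge0$ be functions of $\eta_{S_\Gamma}$. Put $X=\sum X_\Gamma$ and $K=\sum\mathbb E_0\rho(X_\Gamma/\kappa)$. Suppose $\mathbb P_0(X\ge\tau)\ge\alpha/2$. Then for $y\ge1$, on the event $X_\Gamma\ge\kappa y$,*
$$\mathbb P_0(X\le\tau\mid\eta_{S_\Gamma})\le CKy^{-1/2}.$$
*The same holds under $f_v$ for $v\in\Gamma$.*

*Proof.* Let $X^\flat=\sum\min(X_\Gamma,\kappa)$ and $\mu=\mathbb E_0X^\flat$. By (7), $\mathrm{Var}_0X^\flat\le C\kappa^2K$. Subadditivity of the square root gives $\mathbb E_0\sqrt{(X-X^\flat)/\kappa}\le K$. Hence
$$\mathbb P_0(X\ge\mu+\kappa y/2)\le CKy^{-1/2}.$$
If $\tau\ge\mu+\kappa y/2$, the right side is at least $\alpha/2$, and the claim holds after enlarging $C$.

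So let $\tau<\mu+\kappa y/2$. Let $X^{\rm far}$ be the part of $X^\flat$ contributed by groups $\Gamma'$ with $S_{\Gamma'}\cap S_\Gamma=\emptyset$. Only boundedly many groups are omitted, so $\mathbb E_0(X^{\rm far}-\mu)^2\le C\kappa^2K$.

If $X_\Gamma\ge\kappa y$ and $X\le\tau$, then $X^{\rm far}\le\mu-\kappa y/2$. By (F4) and Markov's inequality, this has conditional probability at most $CKy^{-2}$.

Finally, $L_v$ is a function of $\eta_{S_\Gamma}$, so $f_v$ and $f_0$ have the same conditional law. ∎

Let $K$ and $\hat K$ be the quantities in Lemma 12 for $Y_\Gamma$ and $\hat Y_\Gamma$. We claim that
$$K\le C,\qquad\mathbb E\hat K\le Ce^{C\Delta}.\tag{9}$$
Put $Q=\rho(Y/\kappa)/Y$. By (8) and $\rho(Ry)\le(1+R^2)\rho(y)$, we have $K=\mathbb EQ$ and $\mathbb E\hat K\le\mathbb E[(1+R^2)Q]$.

On $I_j$ we have $Q\le C\kappa^{-1}e^{-|j|/2}$. On $I_*$ we have $Q\le\kappa^{-1}$. Elsewhere $Q\le1$. Now (9) follows from Lemma 11, using the Cauchy-Schwarz inequality on $I_*$.

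### 10.4 The SUM score

Fix $a\in[\alpha/2,1)$ and put $\psi=\varphi_a^*-\varphi_a$. Then $|\psi|\le1$, $\mathbb E_0\psi=0$ and $\mathbb E_0[\hat L\psi]\le0$.

Let $\theta=1$ if $\Delta\le1$, and $\theta=0$ otherwise. Put $W=1-\theta R$ and $\epsilon=\min(1,\sqrt\Delta)$. Lemma 11 gives
$$\mathbb EW^2\le C\epsilon^2,\qquad\mathbb E[W^2;I_j]\le C\kappa\epsilon^2.$$
By (8),
$$\mathbb E\,\mathbb E_0[L\psi]\le\mathbb E\,\mathbb E_0[(L-\theta\hat L)\psi]=\mathbb E[W\psi].$$
We split the last expectation into three parts.

**Small values.** Let $I_\circ$ be the complement of $I_*\cup\bigcup_{j\ge0}I_j$. Its contribution is $\mathbb E\,\mathbb E_0[\psi\sum X_\Gamma]$, where
$$X_\Gamma=(Y_\Gamma-\theta\hat Y_\Gamma)\mathbf 1\{Y_\Gamma\le y_\Gamma\}.$$
Here $y_\Gamma=\kappa$ for heavy groups and $y_\Gamma=\kappa^2$ for light groups. Since $\mathbb E_0\psi=0$, we may center the sum. By (7) and (8), the contribution is at most
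$$C\big(\mathbb E[YW^2;I_\circ]\big)^{1/2}\le C\Big(\kappa^2\epsilon^2+\sum_{j<0}\kappa e^{j+1}\kappa\epsilon^2\Big)^{1/2}\le C\kappa\epsilon.$$

**Large values in light groups.** By the Cauchy-Schwarz inequality, $\mathbb E[|W|;I_*]\le C\kappa\epsilon$.

**Large values in heavy groups.** Let $\tau^*$ and $\tau$ be the thresholds of $\varphi_a^*$ and $\varphi_a$. Then $|\psi|\le\mathbf 1\{L\le\tau^*\}+\mathbf 1\{\hat L\le\tau\}$. Fix $j\ge0$. Lemma 11 and Markov's inequality for $R^{-4}$ give
$$\Pr(I_j,\ R<e^{-j/2})\le C\kappa e^{C\Delta-2j}.$$
On the rest of $I_j$, both $Y$ and $RY$ exceed $\kappa e^{j/2}$. Apply Lemma 12 to $L$ and, conditionally on the training data, to $\hat L$. Since $\hat K$ is independent of $I_j$, (9) gives
$$\mathbb E[|\psi|;I_j]\le C\kappa\min(1,e^{C\Delta-j/4}).$$
By the Cauchy-Schwarz inequality,
$$\sum_{j\ge0}\mathbb E[|W\psi|;I_j]\le C\kappa\epsilon\sum_{j\ge0}\min(1,e^{C\Delta-j/8})\le C\kappa\epsilon(1+\Delta).$$

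The three parts total at most $C\kappa(\sqrt\Delta+\Delta)$. Lemma 2 now gives the first bound of Theorem 4.

### 10.5 The MAX score

Let $\varphi_a$ now threshold $G_{n,MAX}$ at $\tau$, and take $\theta=0$ and $\epsilon=1$. The first two parts above use only $|\psi|\le1$ and $\mathbb E_0\psi=0$, so they contribute at most $C\kappa$.

We have $RY/s\le G_{n,MAX}\le\hat L$. Markov's inequality gives $\tau\le2\mathbb E_0\hat L/\alpha$, and so $\mathbb E\tau\le C\,\mathbb ER\le Ce^{C\Delta}$.

Put $y=\kappa e^j/s$ and suppose $y\ge1$. On $I_j$, the event $G_{n,MAX}\le\tau$ requires $R<y^{-1/2}$ or $\tau>y^{1/2}$. Since $\tau$ is independent of $I_j$, Lemma 11 gives
$$\mathbb E[\psi;I_j]\le C\kappa\min(1,e^{C\Delta}y^{-1/2}).$$
This also holds for $y<1$, because $\Pr(I_j)\le C\kappa$. The sum over $j\ge0$ is at most $C\kappa(\Delta+\log(es\ell))$. Lemma 2 completes the proof. ∎

## 11 Proof of Theorem 5 and Corollary 6

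We use random sign perturbations, as in Assouad's method [20]. Let $\chi_0$ be a nonzero smooth function, compactly supported in $(0,1)^d$ and odd about the center, with $|\chi_0|\le1$. Put $\chi(x,y)=\chi_0(x)\chi_0(y)$.

Tile $[1/2,1]^{2d}$ by $J^{2d}$ cubes $Q$, where $J=\lceil r^{-1/\beta}\rceil$. Let $\chi_Q$ be the copy of $\chi$ rescaled to $Q$. For signs $\zeta_Q$, define
$$q(z)=1+\theta\chi(2z)+\varepsilon\sum_Q\zeta_Q\chi_Q(z),\qquad0\le\theta\le\theta_0,\quad0<\varepsilon\le c_2r.$$
For small constants $\theta_0,c_2$, this is a regular density with uniform marginals.

Take $c_0\le1/4$, so that $b=\lfloor s/4\rfloor\ge1$. A *cluster* consists of $b$ consecutive disjoint pairs of adjacent nodes. Each pair in a cluster has density $q$, with its own independent uniform signs. Different pairs are independent, and all other nodes are independent and uniform. For every choice of signs this is a regular chain. Under $f_v$, exactly the pairs meeting $\omega_v$ become uniform.

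The *mixture experiment* averages over the signs. In it, the observation attached to a pair consists of its training and test values, and these observations are independent across pairs. Given the training values, the nominal density of the test pair is $\bar q$. This is $q$ with each $\zeta_Q$ replaced by its posterior mean $\bar\zeta_Q$.

Every detector in the definition of $\mathrm{Loss}^*$ has size at most $\alpha$ in the mixture experiment. Its average power is therefore at most the optimal power there.

The quantity $\mathbb E|\bar\zeta_Q|$ is the total variation distance between the training laws given $\zeta_Q=1$ and given $\zeta_Q=-1$. By convexity and Pinsker's inequality,
$$\mathbb E\bar\zeta_Q^2\le C(n\varepsilon^2J^{-2d})^{1/2}\le Cc_2\le1/2.\tag{10}$$

### 11.1 Part (i)

Take $\theta=0$, $\varepsilon=c_2\min(r,s^{-1/2})$ and one cluster ending at node $s$. Let $\gamma$ be the fraction of windows containing the cluster. Then $\gamma\ge e^{1-\ell}/2$, and at most a fraction $2\gamma$ of the windows meet it.

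In the mixture experiment, the $\chi^2$ divergence of the nominal law from the law with an anomaly at any $v$ is at most $(1+Cc_2\varepsilon^2)^b-1$. So the optimal power there is at most $\alpha+C\sqrt{c_2}\,\gamma\varepsilon\sqrt b$.

Now suppose the signs are known. Let $X=\prod_{i\le b}q_i-1$, with the product taken over the pairs of the cluster. Under the uniform law, $\mathbb EX^2\ge cb\varepsilon^2$. Since $\int q_i^4\le1+C\varepsilon^2$ and $b\varepsilon^2\le1$, Burkholder's inequality gives $\mathbb EX^4\le C(b\varepsilon^2)^2$. Hölder's inequality then gives $\mathbb E|X|\ge c\varepsilon\sqrt b$.

A window containing the cluster raises the probability of $\{X<0\}$ by $\frac12\mathbb E|X|$. No window lowers it, because each $q_i$ is stochastically smaller under the uniform law than under $q_i$. So $\max_a(\Pi(a)-a)\ge c\gamma\varepsilon\sqrt b$. By concavity, $\Pi(\alpha)\ge\alpha+c\gamma\varepsilon\sqrt b$.

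The constants in these two power bounds do not depend on $c_2$. Fixing $c_2$ small enough proves (i).

### 11.2 Part (ii)

For bounded $\ell$, (ii) follows from (i). So let $\ell$ be large. Use $M=\lfloor N/(2s)\rfloor$ clusters, ending at the nodes $2s,4s,\dots,2Ms$. No window meets two clusters.

For each cluster, $s-2b+3$ windows meet all $b$ pairs, and four windows meet exactly $i$ pairs for each $1\le i<b$. Put
$$\gamma=M(s-2b+3)/N\ge1/8,\qquad\kappa=\ell^{-1/2},\qquad\nu=\log(M\kappa)\asymp\ell.$$
The next lemma applies both to known signs and to the mixture experiment.

**Lemma 13.** *Suppose the log likelihood ratio of a pair is bounded by $C$. Suppose its law under the anomaly is the same for all pairs, with mean $\mu$ and variance $\sigma^2$, and that $\nu-C\sqrt\ell\le b\mu\le\nu$. Then $b\sigma^2\asymp\ell$, and the optimal power at level $\alpha$ is*
$$\alpha+(1-\alpha)\gamma\,\Phi\Big(\frac{b\mu-\nu}{\sigma\sqrt b}\Big)+O(\kappa).$$

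*Proof.* In this proof, $L_v$ and $\mathbb E_0$ refer to the experiment in question. By (F2), $\sigma^2\asymp\mu\asymp\ell/b$. Let $S_i$ be the sum of $i$ pair log likelihood ratios under the anomaly.

For $i\ge b/2$, (F1) shows that $S_i$ falls in any unit interval with probability $O(\kappa)$. For $i<b/2$, Chebyshev's inequality gives $\Pr(S_i>3\nu/4)\le C/\ell$. Summing over unit intervals, we obtain for $0\le i\le b$ and $u\ge0$
$$\mathbb E[e^{S_i};S_i\le\nu]\le C\kappa e^\nu,\qquad\mathbb E[e^{-S_b};S_b>\nu+u]\le C\kappa e^{-\nu-u}.\tag{11}$$
Chebyshev's inequality also gives
$$\sum_{i<b}\Pr(S_i>\nu)\le\sum_{j\ge1}\min(1,Cb^2\kappa^2/j^2)\le Cb\kappa.$$

Write $L=L^\flat+L^\sharp$, where $L^\sharp=N^{-1}\sum_vL_v\mathbf 1\{L_v>e^\nu\}$. By the last display,
$$p:=\mathbb E_0L^\sharp=\gamma\Pr(S_b>\nu)+O(\kappa).$$
The clusters are independent, and the windows meeting any one of them have total prior probability at most $1/M$. The Cauchy-Schwarz inequality and (11) give $\mathrm{Var}_0L^\flat\le C\kappa e^\nu/M=C\kappa^2$. Hence a test $\varphi$ of size $\alpha$ has power
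$$\alpha(1-p)+\mathbb E_0[\varphi L^\sharp]+O(\kappa).$$

The middle term is at most $p$. To attain this, consider the event that some cluster has log likelihood ratio above $\nu+u$. By (11), its nominal probability is at most $Ce^{-u}\le\alpha$ for a suitable constant $u$. A test of size $\alpha$ that rejects on this event has
$$\mathbb E_0[\varphi L^\sharp]\ge\gamma\Pr(S_b>\nu+u)=p-O(\kappa).$$
So the optimal power is $\alpha+(1-\alpha)p+O(\kappa)$. Applying (F1) to $S_b$ finishes the proof. ∎

Take $\varepsilon^2=c_2^2\min(r^2,\sqrt\ell/s)$. For known signs, the pair log likelihood ratio is $-\log q$. By symmetry, its law under the anomaly does not depend on the signs, and its mean $\mu$ is continuous in $\theta$.

At $\theta=0$ we have $b\mu\le C\sqrt\ell<\nu$. At $\theta=\theta_0$ we have $b\mu\ge cs\ge\nu$, provided $c_0$ is small. Choose $\theta$ so that $b\mu=\nu$.

In the mixture experiment the pair log likelihood ratio is $-\log\bar q$, with mean $\bar\mu$. The bumps have disjoint supports and symmetrically distributed values, so by (10)
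$$\mu-\bar\mu=\frac12\sum_Q\mathbb E\int\log\frac{1-\bar\zeta_Q^2\varepsilon^2\chi_Q^2}{1-\varepsilon^2\chi_Q^2}\asymp\varepsilon^2.$$
Since $b\varepsilon^2\le\sqrt\ell$, Lemma 13 applies to both experiments. Subtracting the two optimal powers gives
$$\mathrm{Loss}^*\ge c\kappa b\varepsilon^2-C\kappa\ge\kappa\big(c\min(\Delta,\sqrt\ell)-C\big).$$
For $C_0$ and $\ell$ large enough, this proves (ii). ∎

### 11.3 The corollary

Since $\ell\le s$, we have $n^{-1/2}\le r\le\sqrt{\Delta/\ell}$. Corollary 6(i) thus follows from Theorems 4 and 5.

Condition (5) says that $\Delta/\sqrt\ell\to0$. It is sufficient by Theorem 4, because $\sqrt{\Delta/\ell}\le(\Delta/\sqrt\ell)^{1/2}$. The claim about the MAX score also follows from Theorem 4.

Conversely, suppose $\Delta/\sqrt\ell\ge u>0$ along a subsequence. Where $\Delta\ge C_0$, Theorem 5(ii) bounds the loss away from zero. Where $\Delta<C_0$, we have $\ell\le(C_0/u)^2$ and $\Delta\ge u$, so Theorem 5(i) does the same. ∎

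## 12 Proof of Proposition 7

Let the nodes be IID, with a smooth density that is close to $1$, is symmetric about $1/2$ and has variance $\sigma^2>1/12$. This is a regular chain, and $\Pi(\alpha)\to1$ as $s\to\infty$.

The squared distance between two training samples has mean $2s\sigma^2$. The squared distance between an anomalous $\eta$ and a training sample has the smaller mean $s(\sigma^2+1/12)$. By Hoeffding's inequality, with probability at least $1-2n^2e^{-cs}$ every distance of the second kind is smaller than every distance of the first kind. This probability tends to $1$ when $s=\lceil C\log n\rceil$ with $C$ large.

There is only one window, so both statistics of [1] are increasing functions of the $k$-th neighbor distance. On the event above they give $\eta$ the score $1$, and no anomaly is declared. ∎
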